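# The critical moment of word2vec

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaffe, Kluger, Lindenbaum, Patsenker, Peterfreund and Steinerberger showed that a spectral gap forces maximizers of the symmetric word2vec functional on $n$ elements to have mean squared length $O(\log n)$. They asked whether the logarithm can be removed and whether individual entries can be bounded. We answer both questions by finding the worst-case size of every moment of order $p\ge2$, in every embedding dimension $d$. The exponent $4$ is critical. For $p<4$, the logarithm is replaced by $\min(d,\log n)$. For $p=4$, the logarithmic bound holds and is optimal even when $d=1$. For $p>4$, the moments can grow polynomially. In particular, the longest vector has length $O(n^{1/4}\sqrt{\log n})$, and there are rapidly mixing random walks with a flat leading eigenvector for which every maximizer contains a vector of this order.

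## 1 Introduction

The word2vec method of Mikolov et al. [2] assigns vectors $w_1,\dots,w_n\in\mathbb R^d$ to $n\ge2$ elements, such as words or vertices of a graph. Its input is a non-negative $n\times n$ matrix $P$ whose entry $P_{ij}$ measures how strongly $i$ is associated with $j$. We study the symmetric functional of Jaffe et al. [1],

$$
L(W)=\sum_{i,j}P_{ij}\langle w_i,w_j\rangle-\sum_i\log\sum_j e^{\langle w_i,w_j\rangle},
$$

where $W\in\mathbb R^{n\times d}$ has rows $w_i$. Near the origin, $L$ is approximated in [1] by the spectral functional

$$
L_2(W)=\operatorname{Tr}\Big(W^T\big(P-\tfrac1nJ\big)W\Big)-\frac{\|W^TW\|_F^2}{2n}-n\log n,
$$

where $J$ is the all-ones matrix. The approximation is a Taylor expansion, so its relevance depends on how long the optimal vectors are. We measure their squared lengths by

$$
M_p(W)=\Big(\frac1n\sum_i|w_i|^p\Big)^{2/p},\qquad M_\infty(W)=\max_i|w_i|^2 .
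$$

This paper determines how large these quantities can be when $P$ has a spectral gap.

The extremal example is easy to describe. A matrix of small norm can have one column with sum of order $\sqrt n$; call the corresponding element a *hub*. Each unit of this mass rewards an inner product with the hub up to order $\log n$, where the softmax term takes over. The hub can therefore gain energy of order $\sqrt n\log n$, while its own row pays its squared length. This suggests a length of $n^{1/4}\sqrt{\log n}$. We show that this order occurs and is never exceeded.

## 2 Motivation and Related works

For $d=1$, Theorems 3.2 and 3.3 of [1] bound $M_2$ at a maximizer by a constant times $\log n$ divided by the spectral gap. The first theorem concerns contractions. The second concerns row-stochastic matrices and assumes that the maximizer has small mean. In [1, §3.3], the authors note that a flat maximizer would have entries of size at most about $\sqrt{\log n}$. They suspect that even this growth is unnecessary, and they ask for bounds without the logarithm and for pointwise bounds. We know of no later improvement of their theorems for general $P$.

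Other analyses of word2vec work in more special regimes. Levy and Goldberg [3] identify the negative sampling optimum when the dimension is unrestricted. Karkada et al. [4] solve a quartic approximation of the negative sampling loss. Harker and Bhaskara [5] follow gradient descent on block models while the iterates stay in a small ball, and Davison et al. [6] prove recovery guarantees for node2vec on such models. Vector lengths have been related to word frequency in a generative model [7], and to information gain through a local quadratic approximation [8]. Our upper bounds concern the exact functional and hold at all its critical points.

We borrow two ideas. Testing a stationarity equation against powers or truncations of the solution is standard in elliptic regularity [9, Chapter 8]. The first inequality of Lemma 4.1 is a variant of Willerton's comparison of the spread and the magnitude of a positive definite metric space [10].

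## 3 Results

Upper bounds are stated in §3.1, matching examples in §3.2, and two complements in §3.3. The upper bounds are proved in §4, and the examples are constructed in §5 and §6. We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to constants, with subscripts indicating what the constants may depend on.

Fix $0<\lambda<1$. Let $P_S$ be the restriction of $P$ to vectors of mean zero, and let $\bar w=\frac1n\sum_iw_i$. We use the two settings of [1], in arbitrary dimension:

- **(C)** $P$ is non-negative and $\|P\|\le\lambda$.
- **(S)** $P$ is row-stochastic, $\|P_S\|\le\lambda$, and $|\bar w|^2\le\big(\frac{1-\lambda}{3}\big)^2M_2(W)$.

Under (C), maximizers exist because $L(W)\le-(1-\lambda)\|W\|_F^2$. Some restriction on the mean is needed in (S), since every constant embedding is a maximizer for $P=J/n$.

### 3.1 Optimal vectors have four moments

The bound of [1] on the second moment holds, up to a constant, for the fourth.

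**Theorem 3.1 (Fourth Moment).** *Let $W$ be a critical point of $L$, in any dimension. Then*

$$
M_4(W)\le\frac{2\log n+1}{1-\lambda}\quad\text{under (C)},\qquad
M_4(W)\le\frac{2(2\log n+1)}{(1-\lambda)^{3/2}}\quad\text{under (S)}.
$$

*Under (C), the bound is also preserved by the gradient flow $\dot W=\nabla L(W)$.*

For lower moments, the logarithm disappears in bounded dimension. Define

$$
\Psi_p(n,d)=\begin{cases}\min(d,\log n),&2\le p<4,\\[2pt] n^{1/2-2/p}\log n,&4\le p\le\infty.\end{cases}
$$

**Theorem 3.2 (All Moments).** *Under (C) or (S), every critical point satisfies*

$$
M_p(W)\lesssim_{p,\lambda}\Psi_p(n,d),\qquad 2\le p\le\infty .
$$

For $d=1$, this gives $\sum_iw_i^2\lesssim_\lambda n$ and $\max_i|w_i|\lesssim_\lambda n^{1/4}\sqrt{\log n}$.

### 3.2 The bounds cannot be improved

**Theorem 3.3 (Sharpness).** *For every $n\ge n_0(\lambda)$, $d\ge1$ and $2\le p\le\infty$, there is a symmetric matrix satisfying (C) for which every global maximizer has*

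$$
M_p(W)\gtrsim\lambda\,\Psi_p(n,d).
$$

The experiments in [1] use random walks obtained by normalizing the rows of a symmetric kernel, and compare word2vec with the leading eigenvector of $P-J/n$. The worst case occurs in this class too, even when that eigenvector is flat.

**Theorem 3.4 (Sharpness for random walks).** *Fix $\lambda$ and $d$. For every sufficiently large $n$, there is a random walk $P$ on an undirected weighted graph with $n$ vertices that has the following properties.*

1. *The functional $L$ attains its maximum, and every maximizer satisfies (S).*
2. *Every maximizer has $M_p(W)\asymp_{p,\lambda,d}\Psi_p(n,d)$ for all $2\le p\le\infty$.*
3. *The eigenvalues of $P-J/n$ are real, and every right eigenvector $u$ for the largest one satisfies $\max_i|u_i|\lesssim_{\lambda,d}|u|/\sqrt n$.*

For $d=1$, the maximizer in Theorem 3.4 has Euclidean norm of order $\sqrt n$ and an entry of order $n^{1/4}\sqrt{\log n}$. The eigenvector of the same norm has bounded entries.

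### 3.3 Column sums and the spectral gap

In dimension one, excluding large row and column sums restores a logarithmic pointwise bound.

**Theorem 3.5 (No Hubs).** *Let $d=1$, assume (C) or (S), and suppose that all row and column sums of $P$ are at most $1$. Then every critical point satisfies $M_\infty(W)\lesssim_\lambda\log n$. This order is attained by the maximizers for a matrix in this class.*

Finally, the two factors in the first bound of Theorem 3.1 are needed simultaneously, up to a logarithm of the gap.

**Theorem 3.6 (Small Gaps).** *There is an absolute constant $c>0$ with the following property. Let $0<\gamma\le c$, $n\ge1/\gamma$ and $d=1+\lfloor2\log n/\log(1/\gamma)\rfloor$. Every maximizer for $P=(1-\gamma)I$ satisfies*

$$
M_4(W)\ge M_2(W)\ge\frac{c\log n}{\gamma\log(1/\gamma)} .
$$

### 3.4 Outlook

For $d=1$ and $\|P\|\le\lambda$, with $\lambda$ fixed, the worst-case size of the largest entry of a maximizer is as follows. The last line is proved in §5.3.

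| Class of matrices | Order of the largest entry |
|---|---|
| Non-negative, row and column sums at most $1$ | $\sqrt{\log n}$ |
| Non-negative | $n^{1/4}\sqrt{\log n}$ |
| Arbitrary signs | $\sqrt n$ |

Maximizers of $L_2$ can have an entry of order $\sqrt n$ already in the first class (§5.3). The fourth moment bound is therefore an effect of the nonlinearity that the spectral approximation discards.

We have not determined the exact dependence of the constants on $\lambda$ and $p$. In setting (S), our lower bounds are for each fixed dimension, whereas in setting (C) they are uniform in $d$.

## 4 Proofs

Put $\gamma=1-\lambda$ and

$$
s_{ij}=\langle w_i,w_j\rangle,\qquad r_i=s_{ii},\qquad h_i=\max_js_{ij},
$$

$$
Z_i=\sum_je^{s_{ij}},\qquad Q_{ij}=\frac{e^{s_{ij}}}{Z_i},\qquad m_i=\sum_jQ_{ij}s_{ij}.
$$

Thus $0\le r_i\le h_i$. For $f\in\mathbb R^n$, write $\mathbb Ef=\frac1n\sum_if_i$ and $\|f\|_q=(\mathbb E|f|^q)^{1/q}$, so that $M_p=\|r\|_{p/2}$. Products and powers of such vectors are taken entrywise, and $x_\pm=\max(\pm x,0)$.

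The gradient is $\nabla_{w_i}L=\sum_j(P_{ij}+P_{ji}-Q_{ij}-Q_{ji})w_j$. Hence, for every $f$,

$$
\sum_if_i\langle w_i,\nabla_{w_i}L\rangle=\sum_{i,j}(P_{ij}-Q_{ij})\,s_{ij}\,(f_i+f_j).\tag{1}
$$

Each row of $Q$ has entropy at most $\log n$, so

$$
m_i=\log Z_i+\sum_jQ_{ij}\log Q_{ij}\ \ge\ \log(Z_i/n)\ \ge\ h_i-\log n.\tag{2}
$$

Let $\chi=0$ under (C) and $\chi=1$ under (S). In both cases,

$$
\mathbb E[f\cdot Pg]\le\lambda\|f\|_2\|g\|_2+\chi\,\mathbb Ef\,\mathbb Eg.\tag{3}
$$

Under (S), this follows by splitting $g$ into its mean and its mean-zero part. In particular, $\|P\|\le2$. At a critical point, use (1) with $f=1$ and apply (3) to each column of $W$. This gives

$$
\mathbb Em=\frac1n\sum_{i,j}P_{ij}s_{ij}\le\lambda\,\mathbb Er+\chi|\bar w|^2\le(1-\gamma/2)\,\mathbb Er.\tag{4}
$$

The next lemma controls negative inner products.

**Lemma 4.1.** *For every $W$, we have $\sum_i1/Z_i\le1$. Consequently, with $z_i=\log(1+n/Z_i)$,*

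$$
\sum_iQ_{ij}(s_{ij})_-\le1,\qquad\sum_jQ_{ij}(s_{ij})_-\le z_i,\qquad\|z\|_2\le2.\tag{5}
$$

*Proof.* The matrix with entries $e^{s_{ij}}-1=\sum_{k\ge1}\langle w_i^{\otimes k},w_j^{\otimes k}\rangle/k!$ is positive semidefinite. For $x_i=1/Z_i$, it follows that

$$
\Big(\sum_ix_i\Big)^2\le\sum_{i,j}e^{s_{ij}}x_ix_j\le\sum_{i,j}e^{s_{ij}}\frac{x_i^2+x_j^2}{2}=\sum_ix_i .
$$

This proves $\sum_i1/Z_i\le1$. The first inequality in (5) now follows from $e^ss_-\le1$. For the second, Jensen's inequality gives

$$
\sum_jQ_{ij}(s_{ij})_-\le\log\sum_jQ_{ij}e^{(s_{ij})_-}\le\log\frac{Z_i+n}{Z_i}.
$$

Finally, $\mathbb Ez^2\le2\,\mathbb E(e^z-1)=2\sum_i1/Z_i\le2$. ∎

**Proof of Theorem 3.1.** We use (1) with $f=r$. For all $i,j$,

$$
4h_is_{ij}-2h_i^2-(s_{ij})_-\,r_j\ \le\ s_{ij}(r_i+r_j)\ \le\ 2h_ih_j.\tag{6}
$$

The upper bound holds because $s_{ij}\le\min(h_i,h_j)$ and $0\le r\le h$. If $s_{ij}\ge0$, the lower bound follows from $s_{ij}(r_i+r_j)\ge2s_{ij}^2\ge4h_is_{ij}-2h_i^2$. If $s_{ij}<0$, it follows from $s_{ij}r_i\ge4h_is_{ij}$.

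Sum the upper bound in (6) against $P_{ij}\ge0$ and use (3). Sum the lower bound against $Q_{ij}$ and use (2) and (5). The result is

$$
\frac1n\sum_ir_i\langle w_i,\nabla_{w_i}L\rangle\le-2\gamma\|h\|_2^2+2\chi(\mathbb Eh)^2+(4\log n+1)\,\mathbb Eh.\tag{7}
$$

Under (C), the right side is negative whenever $\|r\|_2>(2\log n+1)/\gamma$, since $\|h\|_2\ge\|r\|_2$ and $\mathbb Eh\le\|h\|_2$. The left side vanishes at a critical point, and it equals $\frac14\frac{d}{dt}\|r\|_2^2$ along the gradient flow. This proves both assertions under (C).

Under (S), inequalities (2) and (4) give $\mathbb Eh\le2\log n/\gamma$ at a critical point. Inserting this in (7) gives $\|h\|_2^2\le2(2\log n+1)^2/\gamma^3$. ∎

**Proof of Theorem 3.2.** For $p\ge4$, the claim follows from Theorem 3.1 and $\|r\|_{p/2}\le n^{1/2-2/p}\|r\|_2$. For $p<4$, we already have $M_p\le M_4\lesssim_\lambda\log n$. It remains to prove that

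$$
\|r\|_q\lesssim_q d/\gamma^3\qquad\text{for }1\le q<2 .
$$

The logarithm in (2) came from keeping a single term of $Z_i$. We now keep all the terms in a unit cube.

*Step 1: grouping the vectors.* Round the coordinates of $w_i$ to nearest integers, obtaining $k(i)\in\mathbb Z^d$. Let $\mu_i$ be the fraction of indices $j$ with $k(j)=k(i)$, and put $b_i=\log(1/\mu_i)\ge0$. We claim that

$$
\|b\|_t\lesssim_t d+\sqrt{d\,\mathbb Er}\qquad(2\le t<\infty).\tag{8}
$$

The weights $\nu(k)=\prod_{l=1}^d\frac13(1+|k_l|)^{-2}$ have total mass at most $1$ on $\mathbb Z^d$. Hence $x_i=\nu(k(i))/\mu_i$ satisfies $\mathbb Ex\le1$. The inequality $3(\frac32+|a|)^2\le10(1+a^2)$ and concavity of the logarithm give

$$
b_i=\log x_i+\log\frac1{\nu(k(i))}\le(\log x_i)_++d\log\big(10(1+r_i/d)\big).
$$

Since $(\log a)_+^t\lesssim_ta$ for $a>0$, we obtain $\|b\|_t\lesssim_t1+d(1+\mathbb Er/d)^{1/t}$. This proves (8).

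Vectors with the same rounding are within distance $\sqrt d$, so $Z_i\ge n\mu_j\exp(s_{ij}-\sqrt{dr_i})$. Define

$$
y_i=\big(\log(Z_i/n)\big)_+,\qquad g_i=\sqrt{dr_i}+b_i,\qquad H_i=y_i+g_i .
$$

Then $s_{ij}\le y_i+\sqrt{dr_i}+b_j$. Together with (8), this gives

$$
r_i\le H_i,\qquad s_{ij}\le H_i+b_j,\qquad\|g\|_2\lesssim d+\sqrt{d\,\mathbb EH}.\tag{9}
$$

*Step 2: the case $q=1$.* By (2), $y_i\le\log(1+Z_i/n)\le m_i+z_i$. Thus (4), (5) and (9) yield

$$
\mathbb EH\le(1-\gamma/2)\,\mathbb EH+O\big(d+\sqrt{d\,\mathbb EH}\big).
$$

It follows that

$$
\mathbb Er\le\mathbb EH\lesssim d/\gamma^2.\tag{10}
$$

*Step 3: the case $1<q<2$.* Put $\alpha=q-1$. We use (1) with $f=r^\alpha$. For all $i,j$,

$$
s_{ij}r_j^\alpha\le(H_iH_j)^{q/2}+b_jH_j^\alpha.\tag{11}
$$

If $H_j\le H_i$, this follows from $s_{ij}\le\sqrt{H_iH_j}$ and $r_j^\alpha\le(H_iH_j)^{\alpha/2}$. If $H_j>H_i$, it follows from (9) and $H_iH_j^\alpha\le(H_iH_j)^{q/2}$, which holds because $q\le2$.

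Let $c_j=\sum_i(P_{ij}+P_{ji})$, so that $\|c\|_2\le4$. Define $t\in(2,\infty)$ by $1/t=1/q-1/2$. The finiteness of $t$ is where we need $p<4$. By (11), (3) and Hölder's inequality,

$$
\begin{aligned}
\frac1n\sum_{i,j}P_{ij}s_{ij}(r_i^\alpha+r_j^\alpha)
&\le2\lambda\|H\|_q^q+2\big(\mathbb EH^{q/2}\big)^2+\mathbb E[c\,b\,H^\alpha]\\
&\le2\lambda\|H\|_q^q+\big(2\,\mathbb EH+4\|b\|_t\big)\|H\|_q^\alpha .
\end{aligned}
$$

Here we used $(\mathbb EH^{q/2})^2\le(\mathbb EH)^q\le\mathbb EH\,\|H\|_q^\alpha$.

For the sum against $Q$, the inequality $r_ir_j\ge s_{ij}^2$ gives

$$
s_{ij}(r_i^\alpha+r_j^\alpha)\ge2(s_{ij})_+^q-(s_{ij})_-(r_i^\alpha+r_j^\alpha).
$$

By Jensen's inequality, (2), and the tangent line bound for $x\mapsto x^q$ at $H_i$,

$$
\sum_jQ_{ij}(s_{ij})_+^q\ge y_i^q\ge H_i^q-2g_iH_i^\alpha .
$$

Using (5) for the negative part and then Hölder's inequality, we get

$$
\frac1n\sum_{i,j}Q_{ij}s_{ij}(r_i^\alpha+r_j^\alpha)\ge2\|H\|_q^q-\big(4\|g\|_2+3\big)\|H\|_q^\alpha .
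$$

The sums against $P$ and $Q$ are equal at a critical point. Therefore

$$
2\gamma\|H\|_q\le2\,\mathbb EH+4\|b\|_t+4\|g\|_2+3\lesssim_qd/\gamma^2
$$

by (8)–(10). Since $r\le H$, the proof is complete. ∎

**Proof of the upper bound in Theorem 3.5.** Since $L$ is even, we may assume $\max_iw_i=\max_i|w_i|=2t$. We may also assume $t^2>\log n$, so that $\eta=(\log n)/t<t$. Put $u=(w-t)_+$ and $U=\sum_iu_i>0$. Criticality gives

$$
\langle u,(P+P^T)w\rangle=\sum_i\big(u_i(Qw)_i+w_i(Qu)_i\big).\tag{12}
$$

We have $w\le t+u$, $0\le u\le t$ and $u\le r/t$. By the assumption on row and column sums and by (3), the left side of (12) is at most

$$
2tU+2\langle u,Pu\rangle\le U\big(2t+2\lambda t+2\,\mathbb Er/t\big).
$$

We split the right side of (12) into three parts.

- If $w_i>t$, then $h_i=2tw_i$, so (2) gives $(Qw)_i\ge2t-\eta$ and hence $(Qu)_i\ge t-\eta$. Since $w_i\ge2u_i$, these indices contribute at least $U(4t-3\eta)$.
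- Indices with $0\le w_i\le t$ contribute a non-negative amount.
- If $w_i<0$ and $u_j>0$, then $|w_i|\le(s_{ij})_-/t$. By (5), the indices with $w_i<0$ contribute at least $-U/t$.

It follows that $2\gamma t^2\le3\log n+1+2\,\mathbb Er$. Now apply (10). ∎

## 5 Examples

Write $G(W)=L(W)+n\log n$. Jensen's inequality gives $\log(Z_i/n)\ge\langle w_i,\bar w\rangle$, and hence

$$
G(W)\le\sum_{i,j}P_{ij}s_{ij}-n|\bar w|^2.\tag{13}
$$

In this section the elements are labeled $0,\dots,n-1$.

### 5.1 A symmetric hub

We prove Theorem 3.3 for $p\ge4$. Since $M_p\ge n^{-2/p}|w_0|^2$, it suffices to force $|w_0|^2\gtrsim\lambda\sqrt n\log n$.

Split the nonzero indices into sets $A$ and $B$ with $|A|=k=\lfloor(n-1)/2\rfloor$. Put $\kappa=\lambda^2/4$ and

$$
P_{0i}=P_{i0}=\frac{\lambda}{\sqrt n}\quad(i\in A),\qquad P_{ij}=P_{ji}=\frac\kappa n\quad(i\in A,\ j\in B).
$$

All other entries are zero. Then $\|P\|\le\lambda/\sqrt2+\kappa/2\le\lambda$.

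*Large energy requires a long hub vector.* For any $W$, set

$$
u=\frac1{\sqrt n}\sum_{i\in A}w_i,\qquad v=\frac1{\sqrt n}\sum_{i\in B}w_i,\qquad\sigma=\sqrt n\,\bar w=u+v+\frac{w_0}{\sqrt n}.
$$

By (13) and $2\kappa\langle u,\sigma\rangle-|\sigma|^2\le\kappa^2|u|^2$,

$$
\begin{aligned}
G(W)&\le2\lambda\langle w_0,u\rangle+2\kappa\langle u,v\rangle-|\sigma|^2\\
&=2\big(\lambda-\kappa/\sqrt n\big)\langle w_0,u\rangle-2\kappa|u|^2+2\kappa\langle u,\sigma\rangle-|\sigma|^2\\
&\le2\lambda|w_0||u|-\kappa|u|^2\ \le\ 4|w_0|^2 .
\end{aligned}\tag{14}
$$

*Large energy is attainable.* Define $x,a>0$ by $x=\lambda ka/\sqrt n$ and $ax=\frac12\log n$. Then

$$
x^2\sim\tfrac\lambda4\sqrt n\log n,\qquad a^2\sim\frac{\log n}{\lambda\sqrt n}.
$$

Along one coordinate axis, assign $x$ to the hub, $a$ to the elements of $A$, and $-a$ to $k$ elements of $B$. Assign $0$ to the remaining element, if there is one. Then $\sum_{i,j}P_{ij}s_{ij}=\frac32x^2$.

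For large $n$, we have $\log(Z_0/n)\le x^2$, and for $i\ne0$,

$$
\log(Z_i/n)\le\log\big(\cosh(a^2)+e^{ax}/n\big)\le a^4+n^{-1/2}.
$$

Thus $\max G\ge\frac12x^2-na^4-\sqrt n=(\frac\lambda8-o(1))\sqrt n\log n$. By (14), once $n\ge n_0(\lambda)$, every maximizer in every dimension satisfies

$$
|w_0|^2\ge\frac{\lambda}{40}\sqrt n\log n .\qquad∎
$$

### 5.2 A random walk with a hub

We prove Theorem 3.4. In this subsection, constants may depend on $\lambda$ and $d$. The graph has a hub and $d$ small communities. The communities will use up all $d$ directions and force the neighbors of the hub to lie, on average, near the origin. The hub then has to be long in order to have large inner products with them.

Put

$$
\theta=\frac\lambda2,\qquad\delta=\frac{\min(\theta^2,(1-\lambda)^2)}{200\,d},\qquad k=\lfloor\delta n\rfloor,\qquad T=\log(\theta\sqrt n).
$$

Split the nonzero indices into sets $B_1,\dots,B_d$ of size $k$ and a remainder $A$. Define a symmetric kernel $K$ as follows.

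- For $i,j\ne0$, let $K_{ij}=2$ if $i$ and $j$ lie in the same $B_l$, and $K_{ij}=1$ otherwise.
- Let $K_{0i}=K_{i0}=\theta\sqrt n$ for $i\in A$. The other entries in row and column $0$ are zero.

Set $P_{ij}=K_{ij}/\sum_lK_{il}$.

*Step 1: the spectrum.* We estimate $\|P-J/n\|_F^2$. Column $0$ contributes at most $\theta^2+o(1)$. The blocks $B_l\times B_l$ contribute at most $d\delta^2$, and the remaining entries in those rows contribute at most $\delta^2$. Everything else contributes $o(1)$. Hence $\|P_S\|\le\|P-J/n\|_F\le\lambda$ for large $n$.

The matrix $P$ is similar to a symmetric matrix. The matrix $P-J/n$ annihilates constants and agrees with $P$ modulo constants, so its eigenvalues are real too. Its rank is at most $d+2$, and its trace tends to $d\delta(1-\delta)/(1+\delta)>0$. Its largest eigenvalue is therefore bounded below by a positive constant. Each of its rows has Euclidean norm $O(n^{-1/2})$, so the eigenvalue equation and Cauchy–Schwarz give assertion 3.

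*Step 2: reduction to blocks.* Since $P$ is row-stochastic, $L=\sum_{i,j}P_{ij}\log Q_{ij}$. Maximizing $L$ therefore amounts to minimizing

$$
D(W)=\sum_i\mathrm{KL}(P_i\,\|\,Q_i),
$$

where $P_i$ and $Q_i$ denote rows.

Let $W'$ be obtained by averaging $W$ over each of the blocks $\{0\},A,B_1,\dots,B_d$. Averaging preserves $\sum_{i,j}P_{ij}s_{ij}$, because $P$ is constant on pairs of blocks. Convexity of the exponential, and then of log-sum-exp, gives

$$
\sum_i\log\sum_je^{\langle w_i,w_j\rangle}\ge\sum_i\log\sum_je^{\langle w_i,w'_j\rangle}\ge\sum_i\log\sum_je^{\langle w'_i,w'_j\rangle}.
$$

Thus $D(W')\le D(W)$. We denote the values of a block-constant embedding on these blocks by $x,a,v_1,\dots,v_d$.

*Step 3: a test embedding.* Let $e_1,\dots,e_d$ be the standard basis, and take

$$
a=\tau e_1,\qquad x=\frac T\tau e_1,\qquad v_l=-\sqrt{\log2}\;e_l,\qquad\text{where }\tau=\Big(\frac{8T}{\theta\sqrt n}\Big)^{1/2}.
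$$

Then $|x|^2=\frac\theta8\sqrt n\,T$. If probability vectors satisfy $\pi'_j\propto\pi_je^{u_j}$ with $|u_j|\le1$, then $e^u\le1+u+u^2$ gives $\mathrm{KL}(\pi\|\pi')\le\sum_j\pi_ju_j^2$. We apply this with $u_j=s_{ij}-\log K_{ij}$ on the support of $P_i$.

- For $i\in A$, we have $u=\tau^2$ on $A$, $|u|\le\tau$ on $B_1$, and $u=0$ elsewhere. The row costs at most $\tau^4+\delta\tau^2\le2\delta\tau^2$.
- For $i\in B_l$, the hub lies outside the support of $P_i$. Since $s_{i0}\le0$, its presence in $Z_i$ adds at most $1/k$ to the cost. The row costs at most $\tau^2+1/k$ if $l=1$, and at most $1/k$ otherwise.

The hub row costs $\log(Z_0/|A|)-\langle x,a\rangle\le|x|^2+\log n$. Altogether, for large $n$,

$$
D\le|x|^2+3\delta n\tau^2+O(\log n)\le D_0:=\tfrac\theta4\sqrt n\,T .
$$

*Step 4: block-constant embeddings with $D\le D_0$.* Consider any such embedding, and put $\rho=\sqrt{D_0/n}=o(1)$. Each block other than the hub has at least $k$ identical rows. Pinsker's inequality therefore gives $\sum_j|P_{ij}-Q_{ij}|=O(\rho)$ for $i\ne0$.

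For these $i$, the masses that $P_i$ assigns to $A$ and to $B_m$ are bounded below by positive constants. Comparing the logarithms of their ratios under $P_i$ and $Q_i$ gives

$$
\langle a,v_m-a\rangle=O(\rho),\qquad\langle v_l,v_m-a\rangle=\mathbf 1_{l=m}\log2+O(\rho).
$$

By subtraction, the $d$ vectors $v_m-a$ have Gram matrix $(\log2)I+O(\rho)$. They form a well-conditioned basis of $\mathbb R^d$, so the first relation implies

$$
|a|=O(\rho),\qquad\langle v_l,v_m\rangle=\mathbf 1_{l=m}\log2+O(\rho).\tag{15}
$$

The hub row costs at least $|x|^2-|x||a|-\log n$, so $|x|^2\lesssim D_0$.

For the reverse bound, let $i\in A$ and put $\varepsilon=P_{i0}$. For large $n$, we have $\varepsilon|A|\ge\theta\sqrt n/2$. Also $Q_{i0}\le e^{\langle a,x\rangle}/|A|$. The log-sum inequality gives

$$
\mathrm{KL}(P_i\|Q_i)\ge\varepsilon\log\frac{\varepsilon}{Q_{i0}}+(1-\varepsilon)\log(1-\varepsilon)\ge\varepsilon\big(T-2-\langle a,x\rangle\big).
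$$

Summing over $A$ and using $D\le D_0$, we get $\langle a,x\rangle\ge T/2-2$. By (15), $|x|^2\gtrsim T^2/\rho^2\asymp\sqrt n\,T$. Thus

$$
|x|^2\asymp\sqrt n\log n.\tag{16}
$$

*Step 5: conclusion.* By Steps 3 and 4, the block-constant embeddings with $D\le D_0$ form a nonempty compact set. By Step 2, $D$ attains its global minimum.

Let $W$ be any minimizer. Its block average satisfies (15) and (16), has the same hub vector and the same mean as $W$, and has no larger second moment. Hence

$$
|w_0|^2\asymp\sqrt n\log n,\qquad|\bar w|^2=d\delta^2\log2+o(1),\qquad M_2(W)\ge d\delta\log2-o(1).
$$

Since $\delta<(1-\lambda)^2/9$, condition (S) holds for large $n$. The lower bounds in assertion 2 follow from $M_p\ge M_2$ for $p<4$, and from $M_p\ge n^{-2/p}|w_0|^2$ for $p\ge4$. Theorem 3.2 supplies the upper bounds. ∎

### 5.3 A loop and a signed hub

Here $d=1$. First let $P_{00}=\lambda$ be the only nonzero entry of $P$. The vector with $w_0=\sqrt{\log n}$ and all other entries zero has $G\ge\lambda\log n-\log2$. On the other hand, (13) gives $G(w)\le\lambda w_0^2$. Every maximizer therefore has

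$$
w_0^2\ge\log n-\frac{\log2}{\lambda},
$$

which completes the proof of Theorem 3.5.

For the same matrix, $L_2(w)+n\log n\le\lambda w_0^2$. When $n>1/\lambda$, a vector supported at $0$ makes the left side equal to $\frac n2(\lambda-\frac1n)^2$. Thus, for large $n$, every maximizer of $L_2$ has $w_0^2\gtrsim\lambda n$.

We now show that non-negativity is essential in Theorem 3.1. Let $A$ consist of $k=\lfloor\lambda^2n/4\rfloor$ nonzero indices. Put $P_{0i}=P_{i0}=-\lambda/\sqrt k$ for $i\in A$, with all other entries zero, so that $\|P\|=\lambda$. Take $w_0=\lambda\sqrt k$, $w_i=-1$ on $A$, and $w_i=0$ elsewhere. Then

$$
G(w)\ge2\lambda^2k-\lambda^2k-k\log\big(1+(e-1)k/n\big)\ge\tfrac12\lambda^2k .
$$

The proof of (10) did not use the signs of the entries of $P$, so every maximizer has $|w|\lesssim_\lambda\sqrt n$. By (13), $G(w)\le2\lambda|w_0||w|$. For large $n$, every maximizer therefore has $|w_0|\asymp_\lambda\sqrt n$, and no entry is of larger order.

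## 6 Multi-dimensional Embedding

The remaining lower bounds come from multiples of the identity, for which the dimension determines the lengths.

### 6.1 The cube

We prove Theorem 3.3 for $2\le p<4$. Let $P=\lambda I$ and $k=\min(d,\lfloor\log_2n\rfloor)$. Distribute $n'=2^k\lfloor n/2^k\rfloor\ge n/2$ vectors equally over $\{\pm\sqrt\lambda\}^k\subset\mathbb R^d$, and put the others at the origin.

A nonzero vector has $Z_i/n\le(\cosh\lambda)^k\le e^{k\lambda^2/2}$, and a zero vector has $Z_i=n$. Hence $\max G\ge n'k\lambda^2/2$. By (13), $G(W)\le\lambda nM_2(W)$. Every maximizer therefore satisfies

$$
M_p(W)\ge M_2(W)\ge\lambda k/4\gtrsim\lambda\min(d,\log n).\qquad∎
$$

### 6.2 The sphere

We prove Theorem 3.6. All constants here are absolute. For $0<t\le1$, let $F(t)$ be the maximum of $G/n$ for $P=(1-t)I$. We use the standard volume estimate that, for $0<\varepsilon\le1$, a maximal $\varepsilon$-separated subset of the unit sphere in $\mathbb R^d$ has $e^{O(d)}\varepsilon^{-(d-1)}$ points. The $O(d)$ term may have either sign.

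*An upper bound for $F$.* Take such a set with $\varepsilon=\sqrt t/2$, and let $N$ be its size. Group the vectors $w_i$ according to the point nearest to their direction, assigning zero vectors arbitrarily. Within a group, $s_{ij}\ge(1-t)|w_i||w_j|$. The $k$-th longest vector of a group therefore has $Z_i\ge ke^{(1-t)r_i}$. If the group sizes are $n_1,\dots,n_N$, then

$$
L\le-\sum_l\log(n_l!)\le-n\log\frac{n}{eN}.
$$

Consequently,

$$
F(t)\le\tfrac{d-1}2\log(1/t)+O(d).\tag{17}
$$

*A lower bound for $F(\gamma)$.* The choice of $d$ ensures $\gamma^{-(d-1)/2}\le n$. We can therefore choose a $\sqrt\gamma$-separated subset of the unit sphere of size $N\le n$ with $\log N\ge\frac{d-1}2\log(1/\gamma)-O(d)$. Scale it by $R=\sqrt{d/\gamma}$, and distribute the $n$ vectors over it with at most $2n/N$ at each point.

The scaled points are $\sqrt d$-separated, so at most $(2k+3)^d$ of them lie within distance $(k+1)\sqrt d$ of a given one. Since $s_{ij}=R^2-\frac12|w_i-w_j|^2$,

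$$
Z_i\le\frac{2n}Ne^{R^2}\sum_{k\ge0}(2k+3)^de^{-k^2d/2}\le\frac nNe^{R^2+O(d)} .
$$

As $\gamma R^2=d$, this gives

$$
F(\gamma)\ge\tfrac{d-1}2\log(1/\gamma)-O(d).\tag{18}
$$

*Conclusion.* Since $d\ge3$, inequalities (17) and (18) provide an absolute constant $\Lambda>1$ such that $F(\gamma)-F(\Lambda\gamma)\ge d$ whenever $\Lambda\gamma\le1$. Let $W$ be a maximizer for $P=(1-\gamma)I$. Using $W$ as a test embedding for $(1-\Lambda\gamma)I$ gives

$$
F(\Lambda\gamma)\ge F(\gamma)-(\Lambda-1)\gamma M_2(W).
$$

Hence $M_2(W)\ge d/(\Lambda\gamma)$, and the theorem holds with $c=1/\Lambda$. ∎
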